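\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cL}{\mathcal{L}}

\title{Active Learning Polynomial Threshold Functions\\ with Missing Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Eliezer, Hopkins, Yang, and Yu showed that degree-$d$ univariate polynomial threshold functions (PTFs) can be actively learned from the signs of their derivatives, and that withholding any one derivative makes this impossible over the reals. We ask what a missing derivative costs when the data are $b$-bit numbers. In this setting the first derivative alone already gives an exponential saving: labeling an arbitrary pool takes $\Theta_d(b^{\lfloor (d-1)/2\rfloor})$ queries for $d\ge3$, where labels alone require $2^b$. More generally, we determine the query complexity for every set of available derivatives, up to factors depending only on $d$. When the degree grows, the complexity with the first $k$ derivatives is $b^{\Theta(d/k)}$ for $b\ge\mathrm{poly}(d)$, so it is polynomial exactly when $k$ is a constant fraction of $d$. Finally, we give tight rates under distributions of bounded density, where every positive integer power of $\log(1/\eps)$ occurs.
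\end{abstract}

\section{Introduction}

An active learner receives a large pool of unlabeled points and tries to classify all of them while consulting an expert about very few. For thresholds on the line, binary search does this with logarithmically many labels. For the sign of a quadratic, labels are already of little use, since a short negative interval can hide at any point of the pool. One remedy, developed by Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ}, is to let the learner ask richer questions.

Ben-Eliezer, Hopkins, Yang, and Yu (BHYY) \cite{BHYY} found a natural question for univariate polynomial threshold functions $\sgn(f)$: what is the sign of $f^{(i)}(x)$? With all orders $0\le i\le d-1$ available, they label any $n$ points in $O(d^3\log n)$ queries. They also prove that if a single order is withheld, $\Omega(n)$ queries are necessary. The second result is discouraging. An annotator can plausibly say whether a quantity is rising or falling, but can hardly be asked about its seventh derivative.

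The hard pools behind this result have an unusual feature, however. For a missing order $i\ge2$, they are generated by the recurrence $s_{n}=s_{n-1}^3-1$, so the $n$th point has about $3^n$ digits. Only $O(\log b)$ such points fit into $b$ bits, and even binary search over the $b$-bit integers costs more than that. This suggests the following question.
\begin{center}
\emph{On data of finite precision, which derivatives are needed, and what does it cost to lose the others?}
\end{center}

We answer this question for every set of derivatives. Only the first derivative is indispensable. Once it is available, the number of queries is polynomial in $b$, although the pool may contain $2^b$ points. The higher derivatives determine the degree of this polynomial, and we compute that degree exactly. It depends on the arrangement of the available orders as well as on their number. For instance, adding the second derivative to the first lowers the exponent by at most one, and adding all the odd derivatives does not lower it at all. Adding the second and third together cuts it roughly in half.

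\subsection{Background}

Let $H_d$ be the class of signs of real polynomials of degree at most $d$, where $d\ge2$ and $\sgn(0)=+1$. We identify a hypothesis with its polynomial. Fix a set $A\subseteq\{0,\ldots,d\}$ of \emph{available orders}, with $0\in A$. In \emph{perfect learning}, the learner is given a finite pool $S\subset\R$ and may query $\sgn(f^{(a)}(x))$ for $x\in S$ and $a\in A$. It must output the labels $\sgn(f(x))$ of all $x\in S$ without error.

The \emph{spread} of $S$ is its diameter divided by the smallest distance between two of its points. Every subset of $X_b=\{0,\ldots,2^b-1\}$ has spread at most $2^b$. For $2\le n\le 2^b$, let $q_A(n,b)$ be the optimal worst-case expected number of queries over all $f\in H_d$ and all pools with at most $n$ points and spread at most $2^b$. We write $q_A(b)=q_A(2^b,b)$. Our upper bounds on $q_A$ are deterministic and hold for real pools of bounded spread. Our lower bounds hold for randomized learners on subsets of $X_b$.

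\subsection{Results}

The query complexity is governed by the following integer.

\begin{definition}[Exponent]\label{def:exponent}
Suppose $\{0,1\}\subseteq A$. Let $m_1$ be the least positive integer outside $A$, and let $m_{i+1}$ be the least integer outside $A$ that is at least $m_i+2$. Set
\[
j_0=1,\qquad j_{s+1}=m_{\lceil j_s/2\rceil}+1 .
\]
The \emph{exponent} of $A$ is $e=e(A,d)=\max\{s: j_s\le d\}$.
\end{definition}

Since $m_i\ge 2i$, the sequence $j_s$ is strictly increasing and $e<d$. Our main result is a complete classification.

\begin{theorem}[The Cost of Missing Derivatives (Theorem \ref{thm:main})]\label{thm:intro-main}
If $1\notin A$, then $q_A(n,b)=n$. If $1\in A$, then
\[
q_A(n,b)=\Theta_d\left(\min\{n,\ b^{e}+\log n\}\right).
\]
In particular, $q_A(b)=\Theta_d(b^{\max\{e,1\}})$.
\end{theorem}

Here are some values of the exponent.
\begin{center}
\renewcommand{\arraystretch}{1.35}
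\begin{tabular}{ll}
\hline
Available orders $A$ & Exponent $e(A,d)$\\
\hline
$\{0,1\}$ & $\lfloor (d-1)/2\rfloor$\\
$0$ and all odd orders & $\lfloor (d-1)/2\rfloor$\\
$\{0,1,2\}$ & $\lfloor (d-2)/2\rfloor$\\
$\{0,\ldots,k\}$, where $1\le k\le d-1$ & $1+\left\lfloor (d-k-2)/(2\lceil k/2\rceil)\right\rfloor$\\
all but the positive multiples of $3$ & $\log_{3/2}d+O(1)$\\
all but one order $i$, where $2\le i\le d-1$ & $1$\\
all orders & $0$\\
\hline
\end{tabular}
\end{center}
For example, $A=\{0,\ldots,k\}$ has $m_i=k+2i-1$, and hence $j_s=k+2+2(s-1)\lceil k/2\rceil$ for $s\ge1$. In general, $e=0$ exactly when $A\supseteq\{0,\ldots,d-1\}$. Letting $b\to\infty$ therefore recovers the dichotomy of BHYY between $\log n$ and $n$.

The constants in Theorem \ref{thm:intro-main} grow quickly with $d$. For the first $k$ derivatives, a different argument gives bounds with absolute constants.

\begin{theorem}[Growing Degree (Theorem \ref{thm:uniform})]\label{thm:intro-uniform}
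Let $A=\{0,\ldots,k\}$ with $1\le k\le d-2$. Then $q_A(b)\le (db)^{O(d/k)}$. Moreover, there is an absolute constant $C'$ such that for all $b\ge C'd^4$,
\[
q_A(b)=b^{\Theta(d/k)}.
\]
\end{theorem}

Thus $\mathrm{poly}(d,b)$ queries suffice if and only if $k=\Omega(d)$.

Bounded spread also arises without any assumption on how the data are stored. A sample from a bounded density has polynomial spread with high probability, and this gives tight rates in the PAC model.

\begin{theorem}[Bounded Densities (Theorem \ref{thm:pac})]\label{thm:intro-pac}
Let $\{0,1\}\subseteq A$. The query complexity of actively learning $H_d$ to error $\eps$ with confidence $3/4$, over all distributions on $[0,1]$ with density at most $2$, is
\[
\Theta_d\left(\log^{\max\{e,1\}}(1/\eps)\right).
\]
\end{theorem}

For instance, with labels and first derivatives the rate is $\log(1/\eps)$ for quartics and $\log^2(1/\eps)$ for quintics. Finally, we show that the higher exponents are caused by gaps in the pool. On $n$ consecutive integers, $O_d(\log n)$ label and first-derivative queries suffice (Proposition \ref{prop:grid}).

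\subsection{Related work}

\paragraph{Derivative Queries:} The model is due to BHYY \cite{BHYY}, whose paper is the closest to ours. Their worst-case algorithms need every order below $d$. Their average-case algorithms use labels only, but assume a known prior on the polynomial. When an order is missing and the polynomial is arbitrary, we know of no earlier upper bound for $b$-bit pools better than the trivial $2^b$. When the first derivative is present, we know of no earlier lower bound better than the information-theoretic $\Omega(db)$.

\paragraph{Bounded Precision and Comparisons:} The idea of escaping a lower bound for enriched queries through bounded bit complexity comes from KLMZ \cite{KLMZ}. Hopkins, Kane, and Lovett \cite{HKL} gave a distributional counterpart. Both works concern halfspaces with comparison queries. Applied to the points $(1,x,\ldots,x^d)$, \cite[Theorem 4.1]{KLMZ} labels a $b$-bit pool with $\tilde O(d^2b\log n)$ labels and comparisons $\sgn(f(x)-f(y))$. A first-derivative query is a comparison between infinitely close points, and our results show that this locality raises the cost to $b^{\Theta(d)}$. KLMZ also introduced the inference dimension, which we determine along the way. Our lower bound builds a star in the sense of Hanneke and Yang \cite{HY}, as do the lower bounds in \cite{KLMZ,BHYY}.

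\paragraph{Counting Real Roots:} We use several classical tools. These are the Budan--Fourier theorem \cite[Theorem 2.35]{BPR}, Descartes' rule of signs and the sparse polynomials that attain it (see \cite{AF}), and the study of a polynomial through its dominant Taylor term. The last goes back to Pellet's theorem and the Newton polygon, and is standard in root isolation \cite{BSSY}. Our subdivision of the pool is the one-dimensional fair split tree of Callahan and Kosaraju \cite{CK}. In root isolation the coefficients of $f$ are accessible. Our learner sees only signs, for only some orders, at points that it does not choose.

\subsection{Roadmap}

Section \ref{sec:prelims} reduces learning to the construction of small test sets. Section \ref{sec:worst} proves the classification. Section \ref{sec:structured} treats bounded densities and pools without gaps, and Section \ref{sec:degree} treats growing degree.

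\section{Preliminaries}\label{sec:prelims}

\subsection{Patterns and Inference}

The \emph{pattern} of $x$ under $f$ is the vector $(\sgn f^{(a)}(x))_{a\in A}$, which costs at most $d+1$ queries to learn. We call $f$ \emph{generic} on a finite set $S$ if none of $f,f',\ldots,f^{(d)}$ vanishes at a point of $S$. For small $\gamma>0$, adding $\gamma(x-\min S+1)^d$ to $f$ makes it generic on $S$ and changes no pattern there. We may therefore assume genericity when analyzing an algorithm.

The \emph{inference dimension} \cite{KLMZ} of $(X,H_d)$ is the least $N$ with the following property: for every $S\subseteq X$ of size $N$ and every $f\in H_d$, the label of some $x\in S$ is determined by the patterns on $S\setminus\{x\}$.

\subsection{Test Sets}

\begin{definition}[Test Set]
A nonempty subset $W$ of a finite set $T\subset\R$ is a \emph{test set} for $T$ if every $f\in H_d$ whose pattern is constant on $W$ has constant label on $T$.
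\end{definition}

A \emph{block} of $S$ is a set of consecutive points of $S$. The following procedure starts with $T=S$.

\textbf{Test and Cut Algorithm:} On a block $T$:
\begin{enumerate}
\item Query the patterns of all points in a test set for $T$.
\item If they agree, assign their common label to all of $T$.
\item Otherwise, start from two points with different patterns and use binary search to find two adjacent points of $T$ with different patterns. Cut $T$ between them and recurse on both parts.
\end{enumerate}

\begin{lemma}\label{lem:reduction}
If $|S|\le n$ and every block of $S$ has a test set of size at most $N$, then Test and Cut labels $S$ correctly in $O(d^3(N+\log n))$ queries. If every nonempty subset of $X$ has a test set of size at most $N$, then $(X,H_d)$ has inference dimension $O(d^2N)$.
\end{lemma}
\begin{proof}
Correctness follows from the definition of a test set. The binary search is valid because the pattern of a middle point differs from that of at least one endpoint. As observed in \cite{BHYY}, between two adjacent points with different patterns lies a root of one of $f,\ldots,f^{(d-1)}$. There are thus at most $\beta=d(d+1)/2$ such pairs. The algorithm performs at most $\beta$ searches and $2\beta+1$ tests, which gives the first claim.

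For the second claim, any set of more than $(\beta+1)N$ points has a block of constant pattern with more than $N$ points. Some point of this block lies outside its test set, and its label is determined by the patterns on the test set.
\end{proof}

\subsection{Sign Changes}

Let $V_\nu(y)$ be the number of sign changes in $f(y),f'(y),\ldots,f^{(\nu)}(y)$, with zeros deleted. We need the truncated form of the Budan--Fourier theorem, and include its usual proof.

\begin{lemma}[Budan--Fourier]\label{lem:BF}
If $f^{(\nu)}$ has no zero on an interval, then $V_\nu$ is non-increasing on that interval.
\end{lemma}
\begin{proof}
The count can change only at a point $y$ where some entry vanishes. Consider a maximal run of zeros $f^{(i)}(y)=\cdots=f^{(i'-1)}(y)=0$, so that $i'\le\nu$ and $f^{(i')}(y)\ne0$. By Taylor's formula, the entries $i,\ldots,i'$ alternate in sign just to the left of $y$ and agree just to the right. Hence $V_\nu(y)$ equals the value of $V_\nu$ just to the right of $y$. On crossing $y$ from left to right, each run loses $i'-i\ge1$ sign changes, and gains at most one between entries $i-1$ and $i$.
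\end{proof}

We also use the lemma of Segner that underlies Descartes' rule: multiplying a nonzero real polynomial in $z$ by $z-1$ increases the number of sign changes in its coefficients by at least one.

\section{Worst-Case Learning with Missing Derivatives}\label{sec:worst}

\begin{theorem}[Theorem \ref{thm:intro-main}, extended version]\label{thm:main}
Let $2\le n\le 2^b$. If $1\notin A$, then $q_A(n,b)=n$. If $1\in A$, then
\[
q_A(n,b)=\Theta_d\left(\min\{n,\ b^e+\log n\}\right),
\]
and the inference dimension of $(X_b,H_d)$ is $\Theta_d(b^e)$.
\end{theorem}

\subsection{The First Derivative Is Necessary}

The quadratic example of BHYY already has low precision, and it settles the first case.

\begin{lemma}[\cite{BHYY}]\label{lem:first}
If $1\notin A$, then $q_A(n,b)=n$.
\end{lemma}
\begin{proof}
Let $S=\{0,\ldots,n-1\}$ and $y\in S$. The polynomials $x^2+1$ and $(x-y)^2-1/4$ agree on every available query except the label of $y$. On input $x^2+1$, the learner must therefore query all $n$ labels. Conversely, $n$ label queries always suffice.
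\end{proof}

For the rest of the paper we assume $\{0,1\}\subseteq A$.

\subsection{Upper Bound}

We give each point of the pool a binary address. We then show that a point can hide an unexpected label only if its address has a very restricted form.

\subsubsection{The Split Tree}

Let $T$ have spread at most $2^b$. Its \emph{split tree} has nodes $T_w\subseteq T$ indexed by binary words, and its root is $T$. If $|T_w|\ge2$, let $c=(\min T_w+\max T_w)/2$ and define the children
\[
T_{w0}=T_w\cap(-\infty,c],\qquad T_{w1}=T_w\cap(c,\infty).
\]
Both children are nonempty and have at most half the diameter of their parent. All words in the tree therefore have length at most $b+1$.

A point $x$ of $T$ sees one endpoint of each of its ancestors at a distance comparable to the diameter of that ancestor. The next definition records the situation in which all these endpoints look alike, but $x$ has the opposite label. Call positive radii $\rho_1,\ldots,\rho_p$ \emph{decaying} if
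\[
\rho_{t+i}\le 2^{1-i}\rho_t\qquad\text{whenever } 1\le t<t+i\le p .
\]
In particular, decaying radii are non-increasing.

\begin{definition}[Trail]\label{def:trail}
A nonempty binary word $w=w_1\cdots w_p$ is a \emph{trail} if there are $f\in H_d$, a point $x$, decaying radii $\rho_1,\ldots,\rho_p$, and points $y_*<x<z_*$ within distance $\rho_p$ of $x$, such that:
\begin{enumerate}
\item the points $y_*$, $z_*$, and $y_t=x+(-1)^{w_t}\rho_t$ for $1\le t\le p$ all have the same pattern $\sigma$;
\item $\sgn f(x)=-\sigma_0$;
\item $f$ is generic on all these points, including $x$.
\end{enumerate}
\end{definition}

Trails have two symmetries. Negating $f$ negates $\sigma$ and preserves $w$. Reflecting the line about $x$ complements $w$ and multiplies each $\sigma_a$ by $(-1)^a$.

\begin{lemma}\label{lem:test}
Let $\cL$ be a set of words that contains the empty word and every trail. Then
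\[
W=\{\min T_w,\ \max T_w:\ w\in\cL \text{ is a word of the split tree}\}
\]
is a test set for $T$.
\end{lemma}
\begin{proof}
Suppose that $f$, generic on $T$, has constant pattern $\sigma$ on $W$, and that $x\in T$ has label $-\sigma_0$. Then $x\notin W$, so the word of the leaf $\{x\}$ is not in $\cL$. Let $w=w_1\cdots w_p$ be its shortest prefix outside $\cL$. For $1\le t\le p$, the node $N_t=T_{w_1\cdots w_{t-1}}$ has both endpoints in $W$, and $x$ lies strictly between them.

Set $y_t=\max N_t$ if $w_t=0$ and $y_t=\min N_t$ if $w_t=1$. This is an endpoint farthest from $x$, so $\rho_t=|y_t-x|$ lies between $\diam(N_t)/2$ and $\diam(N_t)$. Hence $\rho_{t+i}\le2^{-i}\diam(N_t)\le 2^{1-i}\rho_t$. Taking $y_*$ and $z_*$ to be the endpoints of $N_p$ shows that $w$ is a trail. This contradicts $w\notin\cL$.
\end{proof}

\subsubsection{The Structure of Trails}

At most scales, a polynomial behaves like a single monomial. Let $f$ be generic at $x$ and write $f(x+u)=\sum_{l=0}^d c_lu^l$. Call a radius $\rho>0$ \emph{regular with index $\nu$} if
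\[
|c_\nu|\rho^\nu>2^{d+1}|c_l|\rho^l\qquad\text{for all } l\ne\nu .
\]
The index maximizes $|c_l|\rho^l$, so it is non-decreasing in $\rho$. Put $K=d(d+1)(d+2)$.

\begin{lemma}\label{lem:regular}
Any decaying sequence has at most $K$ terms that are not regular. If $\rho$ is regular with index $\nu$, then:
\begin{enumerate}
\item[(a)] $\sgn f^{(i)}(x\pm\rho)=(\pm1)^{\nu-i}\sgn(c_\nu)$ for $0\le i\le\nu$, and these values are nonzero;
\item[(b)] $f^{(\nu)}$ is nonzero and has the sign of $c_\nu$ throughout $[x-\rho,x+\rho]$;
\item[(c)] if $f(x)<0$, then $f(x-\rho)$ and $f'(x-\rho)$ are not both positive.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho$ is not regular, then two of the terms $|c_l|\rho^l$ are within a factor $2^{d+1}$ of each other. For a given pair of terms, this confines $\rho$ to an interval whose endpoints have ratio at most $2^{2d+2}$. Such an interval contains at most $2d+4$ terms of a decaying sequence. Summing over the $\binom{d+1}{2}$ pairs gives $K$.

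Now let $\rho$ be regular. For $|u|\le1$,
\[
\frac{\rho^i}{i!}f^{(i)}(x+u\rho)=\sum_{l=i}^d\binom li c_l\rho^lu^{l-i}.
\]
Since $\sum_{l\le d}\binom li=\binom{d+1}{i+1}\le2^{d+1}$, the terms with $l\ne\nu$ have total absolute value less than $|c_\nu|\rho^\nu$. The term $l=\nu$ therefore decides the sign when $u=\pm1$ and $i\le \nu$, and also for all $|u|\le 1$ when $i=\nu$. This proves (a) and (b). For (c), if $\nu=0$ then $f(x-\rho)$ has the sign of $c_0=f(x)<0$. If $\nu\ge1$, then $f(x-\rho)$ and $f'(x-\rho)$ have opposite signs by (a).
\end{proof}

The next lemma is the source of Definition \ref{def:exponent}. A \emph{run} of a word is a maximal string of consecutive equal letters.

\begin{lemma}\label{lem:runs}
Every trail has a set of at most $e$ runs that together contain all but at most $K$ of its letters.
\end{lemma}
\begin{proof}
By the two symmetries, we may assume $\sigma_0=\sigma_1=+1$, so that $f(x)<0$. Call a position $t$ regular if $\rho_t$ is regular. All but at most $K$ positions are regular, and by Lemma \ref{lem:regular}(c) every regular position has $w_t=0$. It suffices to show that the regular positions meet at most $e$ runs.

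Let $t_1>t_2>\cdots>t_r$ be regular positions in distinct runs, and let $\nu_1\le\cdots\le\nu_r\le d$ be their indices. We prove by induction that $\nu_s\ge j_s$, which implies $r\le e$.

Fix $s$ and write $\rho=\rho_{t_s}$ and $\nu=\nu_s$. The point $x+\rho$ has pattern $\sigma$, so $f(x+\rho)>0$ and hence $c_\nu>0$. Lemma \ref{lem:regular} now gives
\begin{equation}\label{eq:positive}
\sigma_a=+1\ \text{ for all $a\in A$ with $a\le\nu$},\qquad f^{(\nu)}>0\ \text{ on }[x-\rho,x+\rho].
\end{equation}
We claim that there are points $y\le y'$ in $[x-\rho,x]$ such that $y$ is one of the points with pattern $\sigma$ in Definition \ref{def:trail}, and $V_\nu(y')\ge j_{s-1}$.
\begin{itemize}
\item If $s=1$, take $y=y_*$ and $y'=x$. Since $f(x)<0<f^{(\nu)}(x)$, we have $V_\nu(x)\ge1=j_0$.
\item If $s>1$, there is a position $t$ with $t_s<t<t_{s-1}$ and $w_t=1$. Take $y=x-\rho_t$ and $y'=x-\rho_{t_{s-1}}$. By Lemma \ref{lem:regular}(a), the derivatives of orders $0,\ldots,\nu_{s-1}$ alternate in sign at $y'$. Hence $V_\nu(y')\ge\nu_{s-1}\ge j_{s-1}$.
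\end{itemize}
By Lemma \ref{lem:BF}, $V_\nu(y)\ge j_{s-1}$. The sequence $f(y),\ldots,f^{(\nu)}(y)$ has no zero entry, and it begins and ends with a positive one. It therefore has at least $\lceil j_{s-1}/2\rceil$ runs of negative entries. Let $n_1<n_2<\cdots$ be the orders at which these runs begin. They are all less than $\nu$ and differ pairwise by at least two, and by \eqref{eq:positive} none belongs to $A$. Since the $m_i$ were chosen greedily, $n_i\ge m_i$ for every $i$. Thus
\[
\nu\ge m_{\lceil j_{s-1}/2\rceil}+1=j_s. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Every set of spread at most $2^b$ has a test set of size $2^{O(d^3)}b^e$.
\end{proposition}
\begin{proof}
Let $\cL$ be the set of words obtained from a word of length at most $K$ by inserting $e$ constant strings, which may be empty. It contains the empty word, and by Lemma \ref{lem:runs} it contains every trail. Each inserted string is specified by its location, letter, and length. So $\cL$ has at most
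\[
2^{K+1}\big(2(K+1)(b+2)\big)^e
\]
words of length at most $b+1$. Now apply Lemma \ref{lem:test}.
\end{proof}

These test sets can be computed in polynomial time. It is enough to build the split tree and keep the words with at most $K$ letters outside their $e$ longest runs.

\subsection{Lower Bound}

The upper bound suggests that a hard pool should consist of the numbers with exactly $e$ ones in a large base. We show that a negative label can be hidden at any one of them.

\begin{proposition}\label{prop:star}
There is an absolute constant $C\in\mathbb N$ with the following property. Let $B=2^{Cd^2}$ and $L\ge e\ge1$. For each $e$-element set $U\subseteq\{1,\ldots,L\}$, put
\[
x_U=\sum_{u\in U}B^u,\qquad I_U=[x_U,x_U+1/2].
\]
Then for each $U$ there is a polynomial $g_U$ of degree $d$ such that:
\begin{enumerate}
\item $g_U<0$ on $I_U$;
\item for all $a\in A$, we have $g_U^{(a)}>0$ on $[x_U+2,\infty)$ and on every $I_{U'}$ with $U'\ne U$.
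\end{enumerate}
\end{proposition}

Seen from $x_U$, the intervals to its left form $e$ tight clusters, one for each digit of $x_U$. The polynomial $g_U$ has one factor for each cluster. The next lemma builds these factors, and matches the degree count in Lemma \ref{lem:runs} exactly.

\begin{lemma}\label{lem:gadget}
Let $j\ge1$ and suppose that $j'=m_{\lceil j/2\rceil}+1\le d$. There is a polynomial $Q$ of degree $j'-j$, all of whose coefficients are integers in $[1,2^{2d^2}]$, such that $P(t)=t^jQ(t)$ satisfies
\[
P^{(a)}(-1)/a!\ge1\qquad\text{for all $a\in A$ with $a\le j'$}.
\]
\end{lemma}
\begin{proof}
Let $r=\lceil j/2\rceil$ and consider the set of $2r+1$ distinct exponents
\[
E=\{0,\ m_1,\ m_1+1,\ \ldots,\ m_r,\ m_r+1\}.
\]
Write $z=1+t$. The matrix with entries $\binom al$, for $a\in E$ and $0\le l\le2r$, is column-equivalent to a Vandermonde matrix and is thus invertible. So a combination of the monomials $z^a$ with $a\in E$ can be given any prescribed residue modulo $t^{2r+1}$.

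Let $P_0$ be such a combination with residue $t^{2r}$. Then $P_0=(z-1)^{2r}G(z)$ with $G(1)=1$. As a polynomial in $z$, $P_0$ has at most $2r$ sign changes. By Segner's lemma, it has exactly $2r$ and $G$ has none. Thus $G$ has nonnegative coefficients, and the $2r+1$ coefficients of $P_0$ alternate in sign, with the leading one positive. We draw two conclusions.
\begin{itemize}
\item In the variable $z$, the coefficients of $P_0$ are negative at $m_1,\ldots,m_r$ and positive on the rest of $E$.
\item In the variable $t$, the polynomial $P_0=t^{2r}G(1+t)$ has positive coefficients in all degrees $2r,\ldots,j'$.
\end{itemize}
Next choose real numbers $\lambda_a$ such that
\[
P_1=\sum_{a\in\{0,\ldots,j'\}\setminus E}z^a+\sum_{a\in E}\lambda_az^a\equiv t^j \pmod{t^{2r+1}},
\]
and let $P=P_0+\gamma P_1$ for a small $\gamma>0$. Since $j\in\{2r-1,2r\}$, we have $P=t^jQ(t)$, where $Q$ has degree $j'-j$ and positive coefficients. The coefficient of $z^a$ in $P$ is $P^{(a)}(-1)/a!$. It is positive for every $a\le j'$ other than $m_1,\ldots,m_r$, and in particular for every such $a\in A$.

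It remains to bound the coefficients $q_l$ of $Q$. After scaling, they satisfy the linear system
\[
q_l\ge1\quad(0\le l\le j'-j),\qquad \sum_l(-1)^{j+l-a}\binom{j+l}{a}q_l\ge1\quad(a\in A,\ a\le j').
\]
This system has at most $d$ variables and integer entries of size at most $2^d$. Its feasible region is nonempty and contains no line, so it has a vertex. Express the vertex by Cramer's rule and multiply it by the absolute value of the denominator. The result is an integer solution with entries at most $d!\,2^{d^2}\le2^{2d^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:star}]
For $1\le s\le e$, let $Q_s$ and $P_s$ be given by Lemma \ref{lem:gadget} with $j=j_{s-1}$ and $j'=j_s$. Let $Q_{e+1}(t)=(1+t)^{d-j_e}$. All coefficients of $Q_1,\ldots,Q_{e+1}$ lie in $[1,M]$, where $M=2^{2d^2}$. For $U=\{u_1<\cdots<u_e\}$, put $u_{e+1}=L+1$ and define
\[
g_U(x_U+t)=(t-1)\prod_{s=1}^{e+1}Q_s\left(t/B^{u_s}\right).
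\]
This polynomial has degree $d$ and is negative for $0\le t\le1/2$. As a polynomial in $t-1$ it has nonnegative coefficients, so its derivatives of orders $0,\ldots,d$ are positive for $t>1$. This covers $[x_U+2,\infty)$, which contains every $I_{U'}$ with $x_{U'}>x_U$.

Now let $y\in I_{U'}$ with $x_{U'}<x_U$. The largest element of the symmetric difference of $U$ and $U'$ is some $u_s\in U$. Hence $y=x_U+B^{u_s}\tau_0$ with $|\tau_0+1|\le2/B$. We call a quantity \emph{negligible} if its absolute value is at most $2^{O(d^2)}/B$, where the implied constant is absolute and does not depend on $C$. Up to a positive constant factor,
\[
g_U(x_U+B^{u_s}\tau)=Z(\tau)\,Q_s(\tau)\,Y(\tau).
\]
Here $Z$ is the monic multiple of $(B^{u_s}\tau-1)\prod_{i<s}Q_i(B^{u_s-u_i}\tau)$, and $Y(\tau)=\prod_{i>s}Q_i(B^{u_s-u_i}\tau)$.

\emph{The factors $Z$ and $Q_s$.} The polynomial $Z$ has degree $j_{s-1}$. By Cauchy's bound its complex roots have modulus at most $2M/B$, so the coefficients of $Z-\tau^{j_{s-1}}$ are negligible. Write
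\[
(ZQ_s)(\tau_0+h)=\sum_{i=0}^{j_s}p_ih^i .
\]
Each $p_i$ differs negligibly from $P_s^{(i)}(-1)/i!$. For $C$ large, it follows that $p_i\ge1/2$ whenever $i\in A$ or $i=j_s$. Also $|p_i|\le M'$ for all $i$, where $M'=2^{O(d^2)}$ does not depend on $C$.

\emph{The factor $Y$.} Call a polynomial $\sum_l r_lh^l$ \emph{$\eta$-flat} if its coefficients are positive up to its degree and $r_{l+1}\le\eta r_l$ for all $l$. The product of an $\eta$-flat and an $\eta'$-flat polynomial is $(\eta+\eta')$-flat, because
\[
\sum_{i=0}^{l+1}r_ir'_{l+1-i}\le\eta'\sum_{i=0}^{l}r_ir'_{l-i}+\eta\, r_lr'_0\le(\eta+\eta')\sum_{i=0}^{l}r_ir'_{l-i}.
\]
For $i>s$, put $\theta=B^{u_s-u_i}\le1/B$. The coefficient of $h^l$ in $Q_i(\theta(\tau_0+h))$ is $\theta^lQ_i^{(l)}(\theta\tau_0)/l!$. For $l\le\deg Q_i$, the number $Q_i^{(l)}(\theta\tau_0)/l!$ differs negligibly from the $l$th coefficient of $Q_i$, so it lies in $[1/2,2M]$. Each such factor is therefore $(4M/B)$-flat. Thus $Y(\tau_0+h)=\sum_{l=0}^{d-j_s}r_lh^l$ is $\eta$-flat with $\eta=4dM/B$.

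\emph{The product.} Fix $a\in A$ and let $i_*=\min\{a,j_s\}$. Then $p_{i_*}\ge1/2$, and $r_{a-i_*}>0$ because $a-i_*\le d-j_s$. The coefficient of $h^a$ in the product is
\[
\sum_{i=0}^{i_*}p_ir_{a-i}\ \ge\ r_{a-i_*}\left(\frac12-M'\sum_{l\ge1}\eta^l\right),
\]
which is positive for $C$ large. This coefficient is a positive multiple of $g_U^{(a)}(y)$.
\end{proof}

To fit the construction into $b$ bits, we take
\begin{equation}\label{eq:L}
L=\left\lfloor \frac{b}{Cd^2}\right\rfloor-1,\qquad\text{so that}\qquad x_U+2\le B^{L+1}/4\le 2^b/4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $1\notin A$ is Lemma \ref{lem:first}. Suppose $1\in A$. Passing to a subset does not increase the spread. The upper bounds therefore follow from Proposition \ref{prop:upper} and Lemma \ref{lem:reduction}, together with the option of querying all $n$ labels.

For the lower bounds, thresholds alone give more than $n$ labelings of an $n$-point pool. Since answers are binary, $q_A(n,b)\ge\log_2n$. This suffices if $e=0$ or if $b$ is bounded in terms of $d$, and in these cases the lower bound on the inference dimension is trivial.

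Otherwise, take $L$ as in \eqref{eq:L}. The points $x_U$ form a subset of $X_b$ of size $\binom Le=\Omega_d(b^e)$. On this set, $g_U$ has the same pattern as $g(x)=(x+1)^d$ at every point except $x_U$, where the labels differ. Under $g$, no label can be inferred from the other points, so the inference dimension exceeds $\binom Le$. For the same reason, a perfect learner run on any subset of these points with input $g$ must query every point. Hence
\begin{equation}\label{eq:lower}
q_A(n,b)\ge\min\left\{n,\binom Le\right\}.
\end{equation}
Combining the two lower bounds on $q_A(n,b)$ proves the theorem.
\end{proof}

\section{Learning from Structured Pools}\label{sec:structured}

\subsection{Bounded Densities}

In the PAC model, the learner draws unlabeled points from an unknown distribution and may make queries about the points drawn. With probability at least $1-\delta$, it must output a classifier with error at most $\eps$. Let $q_A^\kappa(\eps,\delta)$ be the number of queries needed when the distribution is supported on $[0,1]$ and has density at most $\kappa$. The polynomial remains arbitrary.

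\begin{theorem}[Theorem \ref{thm:intro-pac}, extended version]\label{thm:pac}
Let $\bar e=\max\{e,1\}$, $\kappa\ge2$, and $\delta\le1/4$. For all sufficiently small $\eps$,
\[
\Omega_d\left(\log^{\bar e}\frac1\eps\right)\le q_A^\kappa(\eps,\delta)\le O_d\left(\log^{\bar e}\frac{\kappa}{\eps\delta}\right).
\]
The lower bound holds even if the learner knows the distribution and may query any point of its support.
\end{theorem}
\begin{proof}
The class $H_d$ has VC-dimension $d+1$. By \cite{BEHW}, there is $n=O((d\log(1/\eps)+\log(1/\delta))/\eps)$ such that, with probability $1-\delta/2$, every hypothesis consistent with $n$ random examples has error at most $\eps$. Let $b=\lceil\log_2(2\kappa n^2/\delta)\rceil$. The probability that two of the $n$ points lie within distance $2^{-b}$ is at most $n^2\kappa2^{-b}\le\delta/2$, and in that event the learner gives up. Otherwise the spread is at most $2^b$. The learner then labels the sample with $O_d(b^{\bar e})$ queries by Theorem \ref{thm:main}, and outputs a consistent hypothesis.

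For the lower bound, note first that under the uniform distribution there are $\Omega(1/\eps)$ thresholds at pairwise distance more than $2\eps$. Once its sample and random bits are fixed, a learner that makes $q$ queries has at most $2^q$ possible outputs. So $q=\Omega(\log(1/\eps))$, which settles the case $e=0$.

For $e\ge1$, let $b=\lfloor\log_2(1/(3\eps))\rfloor$ and take $L$ as in \eqref{eq:L}. Rescale the line by $2^{-b}$, keeping the names $I_U$, $g_U$, and $g$. The intervals $I_U$ now lie in $[0,1/4]$. Give each of them density $2$, and hence mass $2^{-b}\ge3\eps$. Spread the remaining mass uniformly over $[1/2,1]$. The resulting density is at most $2$.

On the support of this distribution, $g_U$ and $g$ have the same patterns outside $I_U$ and opposite labels on $I_U$. The learner's output must be $\eps$-close to $\sgn(g)$ with probability at least $3/4$ on input $g$, and with probability at most $1/4$ on input $g_U$. The two executions coincide until a point of $I_U$ is queried. On input $g$, the learner therefore queries each $I_U$ with probability at least $1/2$. It makes at least $\frac12\binom Le=\Omega_d(\log^e(1/\eps))$ queries in expectation.
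\end{proof}

\subsection{Pools without Gaps}

The hard pools above resemble Cantor sets. Filling in their gaps gives the learner more points to label, but it also gives more points to ask about, and the problem becomes easy.

\begin{proposition}\label{prop:grid}
A pool of $n$ consecutive integers can be labeled with $O_d(\log n)$ label and first-derivative queries.
\end{proposition}
\begin{proof}
For a block $T$, let $W$ consist of the points of $T$ whose distance to one of the two ends of $T$ has the form $c2^i$, with integers $0\le c<2^{K+3}$ and $i\ge0$. Then $|W|=O_d(\log n)$. By Lemma \ref{lem:reduction}, it suffices to show that $W$ is a test set for $A=\{0,1\}$.

Suppose not. By negation, reflection, and translation, we may assume that $\min T=0$, that $f$ and $f'$ are positive on $W$, and that $f(x)<0$ for some $x\in T$. Since $x\notin W$, there is $i\ge1$ with $2^{K+2}\le x/2^i<2^{K+3}$. All multiples of $2^i$ in $[0,x]$ belong to $W$. So for each $0\le l\le K$, some point of $W$ lies to the left of $x$ at a distance in $[2^{i+l},2^{i+l+1})$. In decreasing order, these $K+1$ distances are decaying, so one of them is regular. This contradicts Lemma \ref{lem:regular}(c).
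\end{proof}

\section{Beyond Constant Degree}\label{sec:degree}

In this section $A=\{0,\ldots,k\}$, and all implied constants are absolute.

\begin{theorem}[Theorem \ref{thm:intro-uniform}, extended version]\label{thm:uniform}
Let $1\le k\le d-2$. Then $q_A(b)\le(db)^{O(d/k)}$ for all $b$. There is an absolute constant $C'$ such that $q_A(b)\ge b^{d/(16k)}$ for all $b\ge C'd^4$.
\end{theorem}

We can no longer afford to guess the letters of a trail at all of its irregular positions. Instead we show that one of the two letters can occur only where the index of the dominant Taylor term increases by $\Omega(k)$ over a short range of scales. It is convenient to measure dominance without factorials. Fix $f$ generic at $x$, let $a_l=f^{(l)}(x)$, and let $\mu(\rho)$ be the largest $l$ that maximizes $|a_l|\rho^l$. The function $\mu$ is non-decreasing and takes values in $\{0,\ldots,d\}$.

The first lemma combines the monotonicity argument of BHYY with the classical maximal-term estimate for zeros of successive derivatives.

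\begin{lemma}\label{lem:start}
In the setting of Definition \ref{def:trail}, $\mu(\rho)>k$ for every $\rho\ge2\rho_p$.
\end{lemma}
\begin{proof}
Suppose that $f^{(i)}$ has no zero in $[y_*,z_*]$, where $1\le i\le k$. Then $f^{(i-1)}$ is monotone there and has the same sign at both ends, so it has no zero either. Since $f$ does have a zero in $[y_*,z_*]$, so does each of $f',\ldots,f^{(k)}$. On the other hand, for $\mu=\mu(\rho)$ and $|u|\le\rho/2$,
\[
|f^{(\mu)}(x+u)-a_\mu|\le\sum_{h\ge1}\frac{|a_{\mu+h}||u|^h}{h!}\le|a_\mu|\sum_{h\ge1}\frac{2^{-h}}{h!}<|a_\mu| .
\]
Thus $f^{(\mu)}$ has no zero in $[y_*,z_*]$, and so $\mu>k$.
\end{proof}

The second lemma is a local analogue of Descartes' rule. Let $R=2d$ and $D=32R^6$.

\begin{lemma}\label{lem:local}
Suppose that $\mu(\rho/D)=j\ge k$ and $\mu(D\rho)=j+r$. Then the sequence $f(x+\rho),\ldots,f^{(k)}(x+\rho)$ has at most $3r$ sign changes.
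\end{lemma}
\begin{proof}
By translating and rescaling, assume $x=0$ and $\rho=1$. Set $a_l=0$ for $l\notin\{0,\ldots,d\}$, and let $M=\max\{|a_j|,|a_{j+r}|\}>0$. The definition of $\mu$ gives
\begin{equation}\label{eq:tails}
|a_{j-h}|\le MD^{-h}\quad\text{and}\quad|a_{j+r+h}|\le MD^{-h}\qquad\text{for all }h\ge0 .
\end{equation}
The idea is to approximate the suitably normalized sequence $f^{(i)}(1)$ by a polynomial in $i$ of degree at most $3r$.

Put $\lambda=j+2r$, so that $k\le\lambda\le R$, and write $(z)_h=z(z-1)\cdots(z-h+1)$. For $0\le i\le k$, Taylor's formula gives
\[
(\lambda-i)!\,f^{(i)}(1)=\sum_{l\le\lambda}a_l\,(\lambda-i)_{\lambda-l}+\sum_{l>\lambda}a_l\frac{(\lambda-i)!}{(l-i)!},
\]
where the terms with $l<i$ vanish. The right side equals $\pi(\lambda-i)+E(\lambda-i)$, where
\[
\pi(z)=\sum_{l=j-r}^{\lambda}a_l\,(z)_{\lambda-l}
\]
has degree at most $3r$, and $E$ collects the other terms. These have $l=j-h$ or $l=j+r+h$ with $h\ge r+1$. In the first case the multiplier of $a_l$ is at most $R^{2r+h}\le R^{3h}$, and in the second it is at most $1$. By \eqref{eq:tails},
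\[
|E(\lambda-i)|\le\eta:=4M(R^3/D)^{r+1}.
\]
Suppose that the sequence has at least $v=3r+1$ sign changes. Then there are integers $z_0<\cdots<z_v$ in $[0,R]$ at which $\pi+E$ alternates in sign. Let $\omega_t=\prod_{s\ne t}|z_t-z_s|^{-1}\le1$. The $v$th divided difference of $\pi$ vanishes, that is, $\sum_t(-1)^t\omega_t\pi(z_t)=0$. Hence
\[
\sum_t\omega_t|\pi(z_t)+E(z_t)|=\Big|\sum_t(-1)^t\omega_tE(z_t)\Big|\le(v+1)\eta,
\]
and so $\sum_t\omega_t|\pi(z_t)|\le2(v+1)\eta$. By Lagrange interpolation, $|\pi|\le2(v+1)R^v\eta$ on $[0,R]$.

The coefficient of $(z)_h$ in $\pi$ is the $h$th forward difference of $\pi$ at $0$, divided by $h!$. For $h\le R$, its absolute value is at most $(2^h/h!)\max_{[0,R]}|\pi|\le2\max_{[0,R]}|\pi|$. The coefficients for $h=r$ and $h=2r$ are $a_{j+r}$ and $a_j$. Using $16(3r+2)\le32^{r+1}$, we obtain
\[
M\le4(v+1)R^v\eta=16(3r+2)R^{3r+1}\left(\frac{R^3}{D}\right)^{r+1}M\le\frac{1}{R^2}\left(\frac{32R^6}{D}\right)^{r+1}M=\frac M{R^2},
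\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $\ell=\lceil\log_2D\rceil+2$, and call a set of at most $2\ell$ consecutive positions a \emph{window}. We claim that in every trail, all occurrences of one of the two letters can be covered by $J=\lfloor6d/k\rfloor+1$ windows.

Reflection turns a pattern with $v$ sign changes into one with $k-v$, so we may assume that $\sigma$ has at least $k/2$. Consider a position $t\le p-\ell$ with $w_t=0$. The radii are decaying, so $\rho_t/D\ge2\rho_p$, and Lemma \ref{lem:start} gives $\mu(\rho_t/D)>k$. The point $x+\rho_t$ has pattern $\sigma$, so Lemma \ref{lem:local} gives
\[
\mu(D\rho_t)-\mu(\rho_t/D)\ge k/6 .
\]
For positions at least $2\ell$ apart, the intervals $[\rho_t/D,D\rho_t]$ are disjoint. The total increase of $\mu$ is at most $d$, so at most $6d/k$ such positions can be pairwise at least $2\ell$ apart. A greedy cover of these positions therefore uses at most $6d/k$ windows. One more window covers the last $\ell$ positions, which proves the claim.

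A word with this property is specified by its length, the covered letter, and the location and contents of each window. The number of such words of length at most $b+1$, including the empty word, is at most
\[
2(b+2)\big((b+1)4^\ell\big)^J=(db)^{O(d/k)}.
\]
Lemmas \ref{lem:test} and \ref{lem:reduction} now give the upper bound.

For the lower bound, the formula for $e$ in the introduction gives $e\ge\lfloor(d-1)/(k+1)\rfloor\ge1$. So $2e\ge e+1\ge d/(k+1)$, and hence $e\ge d/(4k)$. If $b\ge C'd^4$ with $C'$ large, then \eqref{eq:L} gives $L/e\ge b/(2Cd^3)\ge b^{1/4}$. By \eqref{eq:lower},
\[
q_A(b)\ge\binom Le\ge\left(\frac Le\right)^e\ge b^{d/(16k)}. \qedhere
\]
\end{proof}

The upper bound of this section uses that the available orders are consecutive. We do not know whether $(db)^{O(e+1)}$ queries suffice for every set $A\supseteq\{0,1\}$.

\begin{thebibliography}{9}

\bibitem{KLMZ}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang.
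Active classification with comparison queries.
In \emph{FOCS}, 2017. arXiv:1704.03564.

\bibitem{BHYY}
O.~Ben-Eliezer, M.~Hopkins, C.~Yang, and H.~Yu.
Active learning polynomial threshold functions.
In \emph{NeurIPS}, 2022. arXiv:2201.09433.

\bibitem{HKL}
M.~Hopkins, D.~Kane, and S.~Lovett.
The power of comparisons for actively learning linear classifiers.
In \emph{NeurIPS}, 2020. arXiv:1907.03816.

\bibitem{HY}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{AF}
A.~Albouy and Y.~Fu.
Some remarks about Descartes' rule of signs.
\emph{Elemente der Mathematik}, 69:186--194, 2014.

\bibitem{BSSY}
R.~Becker, M.~Sagraloff, V.~Sharma, and C.~Yap.
A near-optimal subdivision algorithm for complex root isolation based on the Pellet test and Newton iteration.
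\emph{Journal of Symbolic Computation}, 86:51--96, 2018.

\bibitem{CK}
P.~B. Callahan and S.~R. Kosaraju.
A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields.
\emph{Journal of the ACM}, 42(1):67--90, 1995.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\end{thebibliography}

\end{document}
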